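# On Pricing Items When Almost All of the Budget Can Be Collected

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider item pricing with unlimited supply and single-minded buyers, each of whom wants at most $k$ items. If some prices collect the entire budget of every buyer, linear programming finds them. We ask what the seller can do efficiently if the optimal prices collect a $1-\varepsilon$ fraction of the total budget.

We show that she can collect a $1-4\sqrt{k\varepsilon}$ fraction, however widely the budgets vary. For $k\ge3$ and $\varepsilon\le k^{-3}$, it is NP-hard to reduce this loss by more than a constant factor. For graph pricing ($k=2$) and small $\varepsilon$, she can do better. We give a randomized semidefinite programming algorithm with loss $O(\sqrt\varepsilon/\log^{1/20}(1/\varepsilon))$, and prove that a loss of $\Omega(\sqrt\varepsilon/\log^{1/2}(1/\varepsilon))$ is NP-hard to avoid, even on bipartite graphs. Finally, for $200/k\le\varepsilon\le1/4$, a randomized algorithm collects an $\Omega(1/(k\varepsilon))$ fraction, and it is NP-hard to collect more than $100/(k\varepsilon)$.

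Buyers may be weighted. The hardness results rely on Raghavendra's theorem and on the recent proof of the Unique Games Conjecture.

## 1 Introduction

A seller of digital goods can make additional copies for free, so her profit is limited only by what her customers are willing to pay. If she could quote a separate price to each customer, she would collect all of their budgets. Usually she has to post one price per item. In some markets this costs her a lot. In others the budgets are nearly consistent with a single price list, and she only has to find that list.

We study the standard model of such a market. Each buyer $e$ wants one bundle $S_e$ of at most $k$ items and has a budget $b_e>0$. The seller chooses a price $p_v\ge0$ for every item $v$. Buyer $e$ pays $p(S_e)=\sum_{v\in S_e}p_v$ if this amount is at most $b_e$, and otherwise leaves. The case $k=2$ is called *graph pricing*.

If the total budget can be collected exactly, the seller just solves the system $p(S_e)=b_e$, $p\ge0$. We ask whether this remains true approximately. *If some prices collect 99% of the total budget, can she efficiently find prices that collect most of it?* She does not know which buyers to give up. Moreover, exceeding a budget by any amount loses the whole payment, and one item may be wanted by buyers whose budgets differ by many orders of magnitude.

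### 1.1 Related work

Guruswami et al. [7] gave a logarithmic approximation for single-minded pricing. Balcan and Blum [2] gave an $O(k)$-approximation, and a 4-approximation for graphs. Chalermsook, Laekhanukit, and Nanongkai [4] proved hardness $k^{1-\gamma}$ for every $\gamma>0$.

For graphs, Khandekar, Kimbrel, Makarychev, and Sviridenko [10] showed that the natural LP has integrality gap 4. They also proved Unique Games hardness $2-\gamma$ by a reduction from Maximum Acyclic Subgraph. Lee [11] improved the hardness to the optimal $4-\gamma$.

Our question comes from the reduction in [10]. Maximum Acyclic Subgraph is hard even on almost acyclic graphs [8], but the reduction loses this property. It replaces each arc by many buyers, of whom essentially one pays. In Lee's instances, too, the optimum is a small fraction of the total budget. Thus these results do not address our question, and the known approximation ratios do not give a loss that tends to zero with $\varepsilon$. We are not aware of earlier work on pricing in this regime.

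For constraint satisfaction problems, the study of almost satisfiable instances was initiated by Zwick [15]. The general algorithms of Barto and Kozik [3] and Dalmau et al. [5] require a fixed finite domain. Over unbounded domains, even almost satisfiable systems of equations $x_u-x_v=c$ are Unique Games hard [12].

The work closest to ours in method is that of Guruswami and Zhou [9] on Horn SAT and exact hitting set. Like them, we construct SDP solutions for instances whose optimum is easy to bound, and then apply Raghavendra's theorem [14]. The Unique Games Conjecture, which that theorem assumes, is proved in the recent preprint [13]. Without [13], our lower bounds should be read as Unique Games hardness.

### 1.2 Our results and techniques

Call the uncollected fraction of the total budget the *loss*, and suppose that the optimal loss is at most $\varepsilon$.

We first give an LP algorithm with loss $4\sqrt{k\varepsilon}$ (Section 3). It prices each item at a truncated mean of its LP distribution. In particular, unless P = NP, no reduction can produce a fixed gap for graph pricing with completeness arbitrarily close to the total budget.

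We then turn to graphs and small $\varepsilon$ (Section 4). The LP of [10] cannot certify a loss below $\Omega(\sqrt\varepsilon)$. Nevertheless, we show that the best achievable loss is smaller by a polylogarithmic factor. It lies between
$$\Omega\big(\sqrt\varepsilon/\log^{1/2}(1/\varepsilon)\big)\quad\text{and}\quad O\big(\sqrt\varepsilon/\log^{1/20}(1/\varepsilon)\big).$$
The lower bound comes from a cycle of logarithmic length with two alternating budgets. The algorithm adds a random sawtooth correction to mean prices, which turns frequent small budget violations into rare large ones. The correction is built from phases of complex Gaussian projections, a tool used by Goemans and Williamson [6].

Finally, we consider larger bundles (Section 5). For every $k\ge3$ and $\varepsilon\le k^{-3}$, the loss $O(\sqrt{k\varepsilon})$ is optimal up to an absolute constant. So bundles of size three are strictly harder than graphs. For $200/k\le\varepsilon\le1/4$, the best achievable profit is a $\Theta(1/(k\varepsilon))$ fraction of the total budget. Hence the $O(k)$ ratio of Balcan and Blum is optimal even when 99% of the total budget can be collected. These constructions exploit the fact that the SDP sees only pairwise marginals, as in the work of Austrin and Mossel [1].

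We do not determine the exact power of the logarithm for graphs, or the order of the loss for $k^{-3}\ll\varepsilon\ll k^{-1}$.

## 2 Preliminaries

As in the generalized problem of [10], each buyer has a weight $w_e$, and several buyers may want the same bundle. We call $m_e=w_eb_e$ the *mass* of $e$ and normalize so that $\sum_em_e=1$. Let
$$f_e(p)=\begin{cases}p(S_e)/b_e,&\text{if }p(S_e)\le b_e;\\0,&\text{otherwise.}\end{cases}$$
The profit of $p$ is $\sum_em_ef_e(p)$, and its maximum is $OPT$. The loss of $p$ is one minus its profit, and the loss on $e$ is $1-f_e(p)$.

Our algorithms are given $\varepsilon$ and run in time polynomial in the input size and $1/\varepsilon$. In hardness statements, $k$ and $\varepsilon$ are constants. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x^\pm=\max(\pm x,0)$.

**Lemma 2.1.** *For $\gamma\in(0,1)$, there is a set $\mathcal D_\gamma$ of $O(\gamma^{-1}\log(2kb_{\max}/(\gamma b_{\min})))$ prices, depending only on $\gamma,k,b_{\min},b_{\max}$, such that restricting prices to $\mathcal D_\gamma$ decreases $OPT$ by at most $\gamma$.*

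*Proof.* Take 0 and the numbers $b_{\max}(1-\gamma/2)^j$, $j\ge0$, down to the first one below $\gamma b_{\min}/(2k)$. Round every price down to this set. A buyer who bought still buys, and his payment decreases by at most $\gamma b_e/2+\gamma b_{\min}/2$. □

**Lemma 2.2.** *Every graph pricing instance can be transformed into a bipartite one so that $OPT$ does not decrease, and prices with loss $\delta$ for the new instance give prices with loss at most $2\delta$ for the original.*

*Proof.* Replace each item $v$ by $v_L$ and $v_R$. Replace a buyer $\{u,v\}$ by buyers $\{u_L,v_R\}$ and $\{v_L,u_R\}$, each with the same budget and half the mass. Replace a buyer $\{v\}$ by $\{v_L,v_R\}$, with twice the budget and the same mass. Copying prices preserves the profit.

Conversely, set $p_v=(p_{v_L}+p_{v_R})/2$. If all copies of a buyer buy, then he buys, and his loss is the average of theirs. So his loss is always at most the sum of theirs. □

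An *SDP solution* over a finite price set $\mathcal D$ consists of a unit vector $y_0$, vectors $y_{v,a}$ for items $v$ and prices $a\in\mathcal D$, and a *local distribution* $\pi_e$ of prices $(X_v)_{v\in S_e}$ for every buyer $e$. For all $u,v\in S_e$, possibly equal, we require
$$\langle y_{u,a},y_{v,a'}\rangle=\Pr_{\pi_e}[X_u=a,\ X_v=a'],\qquad\langle y_{v,a},y_0\rangle=\Pr_{\pi_e}[X_v=a].$$
Its value is $\sum_em_e\mathbb E_{\pi_e}f_e$, and its loss is one minus its value. This is the basic SDP, which is defined in the same way for any constraint satisfaction problem.

**Theorem 2.3** (Raghavendra [14], with [13]). *Fix a finite domain and a finite family of payoff functions with values in $[0,1]$. Suppose that some weighted instance with these payoffs has SDP value at least $c$ and optimum at most $s$. Then, for every $\gamma>0$, it is NP-hard to distinguish instances with these payoffs that have optimum at least $c-\gamma$ from those that have optimum at most $s+\gamma$.*

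**Corollary 2.4.** *Suppose that a pricing instance with bundles of size at most $k$ has an SDP solution of value greater than $c$, and has $OPT<s$, where $s<c$. Then it is NP-hard to distinguish $OPT\ge c$ from $OPT\le s$ for bundles of size at most $k$.*

*Proof.* Take a small $\gamma$, add $\mathcal D_\gamma$ to the price set of the SDP solution, and apply Theorem 2.3 to the payoffs $f_e$. The resulting instances are pricing instances with budgets in the same range. By Lemma 2.1, allowing real prices increases their optimum by at most $\gamma$. □

## 3 LP Rounding

We use a linear program that chooses a distribution on $\mathcal D_\varepsilon$ for every item $v$, and a number $\lambda_e\in[0,1]$ for every buyer $e$. Let $X_v$ be a random price with the chosen distribution, and let $M_{v,e}=\mathbb E[X_v\mathbf 1\{X_v\le b_e\}]$. We minimize $\sum_em_e\lambda_e$ subject to
$$\Pr[X_v>b_e]\le\lambda_e\qquad\text{for all }e\text{ and }v\in S_e,\tag{1}$$
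$$(1-\lambda_e)b_e\le\sum_{v\in S_e}M_{v,e}\le(1+k\lambda_e)b_e\qquad\text{for all }e.\tag{2}$$
Deterministic prices satisfy these constraints with $\lambda_e=1-f_e(p)$. Thus, if $OPT\ge1-\varepsilon$, the minimum is at most $2\varepsilon$.

**Theorem 3.1.** *Suppose that bundles have size at most $k$ and $OPT\ge1-\varepsilon$.*

*(a) A deterministic algorithm finds prices with loss at most $4\sqrt{k\varepsilon}$.*

*(b) If $\varepsilon\le1/4$, a randomized algorithm finds prices with expected profit $\Omega(1/(1+k\varepsilon))$.*

*Proof.* (a) Let $Q_v$ be the quantile function of $X_v$, let $t=\sqrt{\varepsilon/k}$, and set
$$p_v=\frac1{1+kt}\int_0^{1-t}Q_v(x)\,dx.$$
Consider a buyer with $\lambda_e\le t$ and an item $v\in S_e$. The quantity $M_{v,e}$ is the integral of $Q_v$ over $(0,\Pr[X_v\le b_e])$. By (1), this interval contains $(0,1-t)$, and $Q_v\le b_e$ on it. Therefore
$$M_{v,e}-tb_e\le(1+kt)p_v\le M_{v,e}.$$
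By (2), the buyer buys, and
$$f_e(p)\ge\frac{1-\lambda_e-kt}{1+kt}\ge1-\lambda_e-2kt.$$
So the loss on every buyer, including those with $\lambda_e>t$, is at most $2kt+\lambda_e/t$. The total loss is at most $2kt+2\varepsilon/t=4\sqrt{k\varepsilon}$.

(b) We sparsify the prices, as in [2]. Independently for each item, set $p_v=X_v/2$ with probability $\theta=1/(2+12k\varepsilon)$, and $p_v=0$ otherwise.

The buyers with $\lambda_e\le3\varepsilon$ have total mass at least $1/3$. Fix such a buyer and an item $v\in S_e$. By (1), (2), and Markov's inequality, his other items cost more than $b_e/2$ with probability at most $\theta k\lambda_e+\theta(1+k\lambda_e)\le1/2$. If they do not, and $p_v\le b_e/2$, he buys. Hence his expected payment is at least $\sum_v\theta M_{v,e}/4\ge\theta b_e/16$. The expected profit is at least $\theta/48$. □

## 4 Graph Pricing

### 4.1 Hardness and LP Integrality Gap

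**Theorem 4.1.** *There is a constant $c>0$ such that, for all sufficiently small $\varepsilon$, it is NP-hard to distinguish $OPT\ge1-\varepsilon$ from $OPT\le1-c\sqrt{\varepsilon/\log(1/\varepsilon)}$ for graph pricing on bipartite graphs.*

*Proof.* Let $q$ be a large integer, $H=\sum_{n=1}^q1/n$, and $K=\lceil40H\rceil\le q/2$. The items are $L_j$ and $R_j$ for $j\in\mathbb Z_K$. For every $j$ there are two buyers:

- a *heavy* buyer $\{L_j,R_j\}$, with budget $q$ and mass $1/K-1/q$;
- a *light* buyer $\{L_j,R_{j+1}\}$, with budget $q-1$ and mass $1/q$.

If some light buyer leaves, the loss is at least $1/q$. Otherwise all prices sum to at most $K(q-1)$, and the loss on the heavy buyers is at least $(K/q)(1/K-1/q)$. Thus $OPT\le1-1/(2q)$.

We now describe an SDP solution. Let $\xi=1+\sum_{n=1}^qnP_n$, where the $P_n$ are independent Poisson variables with means $1/(Hn^2)$. Then $\xi\ge1$ and $\mathbb E\xi=2$. Let $X$ be uniform on $\{0,\dots,q-1\}$ and independent of $\xi$, and let $X'=(X+\xi)\bmod q$. The local distribution is $(X,q-X)$ for a heavy buyer and $(X,q-X')$ for a light buyer.

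Heavy buyers have no loss. A light buyer pays $q-\xi$ unless $X+\xi\ge q$, so his expected loss is at most $2/q+1/(q-1)\le4/q$. The SDP loss is therefore at most $4K/q^2$.

It remains to find the vectors. Let $\Theta=(2\pi/q)\mathbb Z\cap(-\pi,\pi]$. For $\theta\in\Theta$ we have $\mathbb E\exp(\mathrm i\theta\xi)=\exp(-\psi)$, where
$$\psi=-\mathrm i\theta+\frac1H\sum_{n=1}^q\frac{1-\exp(\mathrm in\theta)}{n^2}.$$
Since $|\sin n\theta|\le n|\theta|$, we have $|\operatorname{Im}\psi|\le2|\theta|$. For $\theta\ne0$, keep only the terms with $n\le\pi/|\theta|$ and use $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$. This gives $\operatorname{Re}\psi\ge|\theta|/(\pi H)$. Hence
$$|\operatorname{Im}\psi|\le2\pi H\operatorname{Re}\psi\le\frac K{2\pi}\operatorname{Re}\psi\le\cot(\pi/K)\operatorname{Re}\psi.$$
With $\omega=\exp(2\pi\mathrm i/K)$, this says that $\psi=\beta(1-\omega)+\beta'(1-\bar\omega)$ for some $\beta,\beta'\ge0$.

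Let $\zeta_\theta=\omega^{P-P'}$, where $P$ and $P'$ are independent Poisson variables with means $\beta$ and $\beta'$. Then $\zeta_\theta^K=1$, $\zeta_0=1$, and $\mathbb E\zeta_\theta=\mathbb E\exp(\mathrm i\theta\xi)$. In the direct sum of the $L^2$ spaces of these variables, define
$$y_{j,a}=\frac1q\Big(\exp(-\mathrm i\theta a)\,\zeta_\theta^{\,j}\Big)_{\theta\in\Theta},\qquad j\in\mathbb Z_K,\quad0\le a<q.$$
By Fourier inversion,
$$\langle y_{j,a'},y_{j,a}\rangle=\frac{\mathbf 1\{a=a'\}}q,\qquad\langle y_{j+1,a'},y_{j,a}\rangle=\frac{\Pr[\xi\equiv a'-a\pmod q]}q.$$
Also, $y_0=\sum_ay_{j,a}$ is a unit vector that does not depend on $j$. These inner products are real, so we may regard the space as a real one. Assign $y_{j,a}$ to the price $a$ of $L_j$ and to the price $q-a$ of $R_j$. Unused prices get the zero vector. This is an SDP solution.

Choose $q=\Theta(\sqrt{\log(1/\varepsilon)/\varepsilon})$ with $4K/q^2<\varepsilon$, and apply Corollary 2.4 and Lemma 2.2. □

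**Remark 4.2.** *The LP of [10] asks only for local distributions with consistent marginals. For that LP we may take $K=2$ and $\xi=1$. This gives a 4-cycle with LP loss at most $2/q^2$ and true loss at least $1/(2q)$. Hence an LP solution with loss $\varepsilon$ cannot in general be rounded with loss $o(\sqrt\varepsilon)$.*

### 4.2 SDP Rounding

We need a random function that increases at unit speed as its argument is rotated, apart from rare drops, and that is stable under other perturbations. Complex inner products are linear in the first argument.

**Lemma 4.3.** *For every integer $J\ge2$ and every finite-dimensional complex Hilbert space, there is a random function $F$ from the unit sphere to $[0,1]$ with the following properties.*

*(a) For every unit vector $z$ and every $\eta\ge0$, the drop $\Delta=F(z)+\eta-F(\exp(2\pi\mathrm i\eta)z)$ satisfies $\Delta\ge0$, $\mathbb E\Delta=\eta$, and $\Pr[\Delta>1/J]\lesssim\eta$.*

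*(b) For all unit vectors $z,z'$, we have $\mathbb E(F(z)-F(z'))^2\lesssim J^7|1-\langle z,z'\rangle|$.*

The proof is in the Appendix. Markov's inequality would give only $J\eta$ in (a), and this factor $J$ is the source of our gain over the LP.

Assume that $\varepsilon$ is sufficiently small, and set
$$\Lambda=\ln(1/\varepsilon),\qquad J=\lfloor\Lambda^{1/10}\rfloor,\qquad\delta=\sqrt{\varepsilon/J}.$$

**Input:** a bipartite instance with $OPT\ge1-\varepsilon$. Let $\chi_v=1$ on the left side and $\chi_v=-1$ on the right.

**Output:** prices for the items.

- Find an SDP solution over $\mathcal D_\varepsilon$ with loss at most $3\varepsilon$. Let $Q_v$ be the quantile function of $X_v$.
- Independently pick $t\in[\varepsilon^{1/5},\varepsilon^{1/10}]$ with density $10/(t\Lambda)$, a uniform $\vartheta\in[0,1]$, and a uniformly random power of two $M\in[1,\varepsilon^{-1/4}]$.
- Let $c_v=2\int_{1/4}^{3/4}Q_v$ and $s_v=Q_v(1-t)-Q_v(t)$. Round $s_v$ up to the nearest number $R_v$ of the form $2^{j+\vartheta}$, $j\in\mathbb Z$. If $s_v=0$, let $R_v=0$.
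- Let $\operatorname{clip}_v$ be the nearest-point map onto $[c_v-R_v,c_v+R_v]$. Let $\mu_v$ be the mean of $\operatorname{clip}_v(X_v)$, and let $h_v=J\delta R_v$.
- Pick $F$ as in Lemma 4.3. If $h_v=0$, let $p_v=\mu_v$. Otherwise let
$$z_v=\Big(\sum_a\exp\Big(2\pi\mathrm i\,\chi_v\frac{\operatorname{clip}_v(a)-\mu_v}{Mh_v}\Big)y_{v,a}\Big)^{\otimes M},\qquad p_v=\mu_v+\chi_vh_vF(z_v).$$
- Return $p/(1+5\delta)$.

The clipping interval contains $[Q_v(t),Q_v(1-t)]$, so clipping changes $X_v$ with probability at most $2t$. It also follows that $\mu_v\ge tQ_v(1-t)\ge tR_v/2\ge h_v$. Hence the prices are nonnegative.

Fix a buyer $e=\{u,v\}$ with $u$ on the left, budget $b$, and SDP loss $\lambda=1-\mathbb E_{\pi_e}f_e$. We write $\mathbb E_\pi$ for expectation over his local distribution and $\mathbb E$ for expectation over the choices of the algorithm. Let
$$D=b-\operatorname{clip}_u(X_u)-\operatorname{clip}_v(X_v),\qquad d=2\lambda b+|R_u-R_v|.$$

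**Lemma 4.4.** *If $\lambda\le\varepsilon^{1/4}$, then $R_u,R_v\le2b$ and*
$$\mathbb E\big[t\,|R_u-R_v|\big]\lesssim\lambda b/\Lambda.\tag{3}$$
*Moreover, for every $P>0$,*
$$\mathbb E_\pi D^-\le4td+\lambda(2\lambda b+R_u+R_v),\qquad\mathbb E_\pi\min(P,D^-)\le4td+\lambda P,\qquad\mathbb E_\pi|D|\lesssim\lambda b+td.\tag{4}$$

*Proof.* Let $X=X_u$ and $Y=b-X_v$, so that $\lambda=\Pr_\pi[X>Y]+\mathbb E_\pi(Y-X)^+/b$. The variables $\min(X,b)$ and $\max(Y,0)$ lie in $[0,b]$, and equal $X$ and $Y$ whenever $X\le Y$. Their expected distance is thus at most $\lambda b$, and so is the $L^1$ distance between their quantile functions. On $(\lambda,1-\lambda)$, these quantile functions agree with those of $X$ and $Y$. Therefore $s_u,s_v\le b$, and
$$\int_\lambda^{1-\lambda}|Q_u(x)+Q_v(1-x)-b|\,dx\le\lambda b.$$
This gives $|c_u+c_v-b|\le2\lambda b$ and $\mathbb E[t|s_u-s_v|]\le10\lambda b/\Lambda$. The rounding $s\mapsto R$ is monotone, and its average over $\vartheta$ is $s/\ln2$. This proves (3).

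Now $D$ is a clipped $Y$ minus a clipped $X$, where corresponding endpoints of the two clipping intervals differ by at most $d$. If $X\le Y$, then $-d\le D\le Y-X+d$. Also, $D=Y-X$ outside an event of probability at most $4t$. The event $X>Y$ has probability at most $\lambda$, and we always have $|D|\le2\lambda b+R_u+R_v$. These facts imply (4). □

**Theorem 4.5.** *For all sufficiently small $\varepsilon$, there is a randomized algorithm that, given a graph pricing instance with $OPT\ge1-\varepsilon$, finds prices with expected loss $O(\sqrt\varepsilon/\log^{1/20}(1/\varepsilon))$.*

*Proof.* By Lemma 2.2, we may assume that the instance is bipartite. We show that the expected loss on $e$ is $O(\delta+\lambda/(J\delta))$. Summing over the buyers then gives $O(\delta+\varepsilon/(J\delta))=O(\delta)$, as required.

The claim is trivial if $\lambda>\varepsilon^{1/4}$, since $\varepsilon^{1/4}\ge J\delta$. So assume $\lambda\le\varepsilon^{1/4}$. Say that $e$ *fails* if $p_u+p_v>(1+4\delta)b$. If $e$ does not fail, the loss on $e$ is at most $5\delta$ plus the *shortfall* $(b-p_u-p_v)^+/b$. We distinguish three cases according to $t$ and $\vartheta$.

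*Case 1: $R_u,R_v\le b/J$.* Then $h_u,h_v\le\delta b$, so $p_u+p_v$ is within $\delta b$ of $b-\mathbb E_\pi D$. The buyer can fail only if $\mathbb E_\pi D^->\delta b$. By (3), (4), and Markov's inequality, the probability that this case occurs and $e$ fails is
$$\lesssim\frac\lambda\delta\Big(\varepsilon^{1/10}+\frac1\Lambda+\lambda+\frac1J\Big)\lesssim\frac\lambda{J\delta}.$$
The same bounds show that this case contributes $O(\delta+\lambda)$ to the expected shortfall.

*Case 2: $R_u\ne R_v$ and $\max(R_u,R_v)>b/J$.* Then $|R_u-R_v|\ge b/(2J)$. By (3), this case has probability $O(J\lambda\varepsilon^{-1/5})=O(\lambda/(J\delta))$. We count the buyer as lost.

*Case 3: $R_u=R_v=R>b/J$.* Write $h=J\delta R$ and $P=Mh$. Then $\delta b\le h\le2J\delta b$ and $d=2\lambda b$. Define
$$G=D\,\mathbf 1\{0\le D\le P\},\qquad\alpha=\mathbb E_\pi G,\qquad\eta=\mathbb E_\pi D-\alpha,$$
$$\sigma=\mathbb E_\pi\min\big(P,(D^+)^2/P\big)+\mathbb E_\pi\min(P,D^-).$$
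Since $t,\lambda\le1/J<R/b$, the bounds (4) give
$$0\le\alpha\lesssim\lambda b,\qquad|\eta|\lesssim\lambda b,\qquad\eta^-\le\mathbb E_\pi D^-\lesssim\lambda R.\tag{5}$$
For any $x\ge0$, the sum of $\min(P,x^2/P)$ over the $\Theta(\Lambda)$ values of $M$ is $O(x)$. Furthermore, $t\lesssim1/\Lambda$ and $P\lesssim b/\Lambda$. Hence (4) also gives
$$\mathbb E_M\,\sigma\lesssim\lambda b/\Lambda.\tag{6}$$

Let $z'=\exp(2\pi\mathrm i\eta/h)z_v$. By the SDP constraints,
$$\langle z_u,z'\rangle=\Big(\mathbb E_\pi\exp\big(2\pi\mathrm i(\alpha-D)/P\big)\Big)^M.$$
Replacing $D$ by $G$ changes the inner expectation by $O(\sigma/P)$. Since $\alpha-G$ has mean zero, the new expectation is within $2\pi^2\mathbb E_\pi G^2/P^2\lesssim\sigma/P$ of 1. Thus $|1-\langle z_u,z'\rangle|\lesssim M\sigma/P=\sigma/h$. By Lemma 4.3(b), the variable $\Xi=F(z_u)-F(z')$ satisfies $\mathbb E_F\,\Xi^2\lesssim J^7\sigma/h$.

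Apply Lemma 4.3(a) with rotation $|\eta|/h$, to $z_v$ if $\eta\ge0$ and to $z'$ otherwise. We obtain
$$p_u+p_v=b-\alpha-\operatorname{sgn}(\eta)\,h\Delta+h\Xi,$$
where $\Delta\ge0$, $\mathbb E_F\Delta=|\eta|/h$, and $\Pr_F[\Delta>1/J]\lesssim|\eta|/h$.

Note that $2h/J\le4\delta b$. So $e$ can fail only if $|\Xi|>1/J$, or if $\eta<0$ and $\Delta>1/J$. By (5), (6), and $\Lambda\ge J^{10}$, this has probability
$$\lesssim\frac{J^9\,\mathbb E_M\sigma}h+\frac{\lambda R}h\lesssim\frac{J^9\lambda}{\Lambda\delta}+\frac\lambda{J\delta}\lesssim\frac\lambda{J\delta}.$$
For the shortfall, use $h|\Xi|\le\delta b+h^2\Xi^2/(\delta b)$. The right side has expectation $O(\delta b+J^8\mathbb E_M\sigma)=O((\delta+\lambda)b)$. Together with (5), this bounds the expected shortfall by $O(\delta+\lambda)$.

This proves the claim. The Appendix explains how to estimate each $F(z_v)$ to within $\delta$, except with probability $\delta$. Such errors change $p_u+p_v$ by at most $4J\delta^2b\le\delta b$, which the divisor $1+5\delta$ absorbs. □

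## 5 Hardness for Larger Bundles

### 5.1 Small Optimal Loss

**Theorem 5.1.** *For every $k\ge3$ and $0<\varepsilon\le k^{-3}$, it is NP-hard to distinguish $OPT\ge1-\varepsilon$ from $OPT\le1-\sqrt{k\varepsilon}/300$ for bundles of size at most $k$.*

Let $q=\lceil6/\sqrt{k\varepsilon}\rceil\ge6k$. We use five items $U,U',W,Y_0,Y_1$ and two blocks of items, $M$ and $N$.

- If $k\le9$, then $M$ is empty, $N$ has one item, and $B=2q$.
- If $k\ge10$, then $z=\lfloor k/2\rfloor-4$, each block has $z+3$ items, and $B=5q$.

Let $C=\{U,U',W\}\cup M$.

**Lemma 5.2.** *For $j=0,1$ there is a distribution $\mathcal P_j$ of prices on $C\cup\{Y_j\}\cup N$ such that the following hold.*

*(i) Every pair of items in $C$ has the same joint distribution under $\mathcal P_0$ and $\mathcal P_1$.*

*(ii) Items in $N$ cost $0$ or $q$. The number $\nu$ of those that cost $q$ has the same mean and variance under $\mathcal P_0$ and $\mathcal P_1$. Given $\nu$ and the prices outside $N$, they form a uniformly random subset of size $\nu$.*

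*(iii) Under $\mathcal P_j$, the bundle $\{U,U',Y_j\}$ costs $2q$. The bundle $\{Y_j,W\}\cup M\cup N$ costs $B-j$, always if $j=0$, and with probability at least $1-9/(kq)$ if $j=1$.*

*Proof.* We use the names of single items for their prices. Let $U,U'$ be independent and uniform on $\{0,\dots,q-1\}$, and let $\kappa_j=\lfloor(U+U'-j)/q\rfloor$. Under $\mathcal P_j$, set
$$Y_j=2q-U-U',\qquad W=U+U'-j-q\kappa_j.$$
Thus $Y_j+W+q\kappa_j=2q-j$. Under both distributions, $U,U',W$ are uniform and pairwise independent. It follows that $\kappa_0$ and $\kappa_1$ have the same variance $V$, and that $\mathbb E\kappa_1=\mathbb E\kappa_0-1/q$.

If $k\le9$, set $\nu=\kappa_0$ under both distributions. Since $\Pr[\kappa_0\ne\kappa_1]=1/q$, all three properties hold.

Let $k\ge10$. A uniformly random set of $1+Z$ items of $M$ will cost $q$, and the rest will cost 0, where $Z$ is independent of $(U,U')$. Under $\mathcal P_0$, let $Z$ be uniform on $\{-1,1\}$ and let $\nu=2+\kappa_0-Z$.

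Let $\eta=1/(1+2zq)$. Under $\mathcal P_1$, choose a row of the following table independently of $(U,U')$.

| Probability | $Z$ | $\nu$ |
|---|---|---|
| $(1-\eta z^2+\eta z)/2$ | $-1$ | $2+\kappa_1-Z$ |
| $\eta z^2-\eta$ | $0$ | $2+\kappa_1-Z$ |
| $(1-\eta z^2-\eta z)/2$ | $1$ | $2+\kappa_1-Z$ |
| $\eta$ | $z$ | $2+\kappa_0+z$ |

The probabilities are nonnegative because $1\le z\le q$, and the counts $1+Z$ and $\nu$ lie between 0 and $z+3$. Under both distributions, $\mathbb EZ=0$ and $\mathbb EZ^2=1$. This gives (i).

Under $\mathcal P_0$, the variable $\nu-2-\mathbb E\kappa_0$ has mean 0 and second moment $V+1$. Under $\mathcal P_1$, its mean is $-(1-\eta)/q+2\eta z=0$, and its second moment is
$$(1-\eta)(V+q^{-2})-2\eta z/q+(1-\eta z^2)+\eta(V+z^2)=V+1.$$
Choosing the expensive items of $N$ uniformly gives (ii). Finally, the second bundle in (iii) costs $B-j$ except in the last row, and $\eta\le9/(kq)$ because $z\ge k/11$. □

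*Proof of Theorem 5.1.* Take a second, barred copy of every item. There are four buyers
$$A_0=\{U,U',Y_0\},\quad A_1=\{U,U',Y_1\},\quad H=\{Y_0,W\}\cup M\cup N,\quad L=\{Y_1,W\}\cup M\cup\bar N,$$
with budgets $2q$, $2q$, $B$, and $B-1$. Four more buyers are obtained by exchanging barred and unbarred items. All bundles have size at most $k$. The buyers $L$ and $\bar L$ have mass $1/q$ each. The other six share the remaining mass equally, so each has mass at least $1/12$.

For all prices,
$$p(A_1)+p(H)+p(\bar A_1)+p(\bar H)=p(A_0)+p(L)+p(\bar A_0)+p(\bar L).$$
If everybody buys, the four buyers on the left together pay at least 2 less than their budgets. The loss is then at least $\frac1{12}\cdot\frac2{5q}$. If somebody leaves, it is at least $1/q$. Hence $OPT\le1-1/(30q)<1-\sqrt{k\varepsilon}/300$.

We now construct an SDP solution in which $A_0,H$ and their barred versions use $\mathcal P_0$, while $A_1,L$ and their barred versions use $\mathcal P_1$. By (iii), its loss is at most $18/(kq^2)\le\varepsilon/2$.

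By (i), the constant function $\mathbf 1$ and the indicators of the prices of items in $C$ have the same Gram matrix in $L^2(\mathcal P_0)$ and $L^2(\mathcal P_1)$. Embed both spaces isometrically in one Hilbert space $\mathcal H$ so that these vectors coincide. This defines $y_0=\mathbf 1$ and the vectors for $C$, $Y_0$, and $Y_1$.

Let $\nu_j\in\mathcal H$ be the image of $\nu\in L^2(\mathcal P_j)$. By (ii), $\nu_0$ and $\nu_1$ have equal norms and equal inner products with $y_0$. So there is an isometry $\Phi$ that exchanges them and fixes $y_0$: the reflection along $\nu_0-\nu_1$, or the identity if they are equal. Define the vectors for $\bar C,\bar Y_0,\bar Y_1$ as the images under $\Phi$ of the unbarred ones.

Under $\mathcal P_j$, write the indicator that item $l\in N$ costs $q$ as $\nu/|N|$ plus a residual. By (ii), the residuals are orthogonal to all functions of $\nu$ and the prices outside $N$, and their Gram matrix does not depend on $j$. Take two families $(r_l)$ and $(\bar r_l)$ with this Gram matrix, orthogonal to $\mathcal H$ and to each other. For the price $q$, assign $\nu_0/|N|+r_l$ to the item $l\in N$ and $\nu_1/|N|+\bar r_l$ to its barred copy. For the price 0, subtract these vectors from $y_0$.

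By construction, the vectors of $(C,Y_0,N)$ agree with $\mathcal P_0$, and those of $(C,Y_1,\bar N)$ agree with $\mathcal P_1$. Applying $\Phi$ and exchanging $r_l$ with $\bar r_l$ gives the same for $(\bar C,\bar Y_0,\bar N)$ and $(\bar C,\bar Y_1,N)$. The theorem follows from Corollary 2.4. □

### 5.2 Large Optimal Loss

We finally show that Theorem 3.1(b) is tight.

**Theorem 5.3.** *If $200/k\le\varepsilon\le1/4$, it is NP-hard to distinguish $OPT\ge1-\varepsilon$ from $OPT\le100/(k\varepsilon)$ for bundles of size at most $k$.*

*Proof.* Let $t=\lceil2/\varepsilon\rceil$ and $T=\lfloor k/(8t)\rfloor\ge k\varepsilon/48$. There are $k$ items and $T$ buyers, each of whom wants all the items. Buyer $i\in\{1,\dots,T\}$ has budget $2^i$ and mass $1/T$. If the items cost $x$ in total, the profit is $\frac1T\sum_{i:\,2^i\ge x}x/2^i$. Thus $OPT\le2/T\le96/(k\varepsilon)$.

The local distribution of buyer $i$ first chooses counts $n_1,\dots,n_T$ according to the following table.

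| Probability | $n_i$ | $n_j$ for $j\ne i$ |
|---|---|---|
| $t/(t+2)$ | $1$ | $0$ |
| $1/(t+2)$ | $0$ | $2t$ |
| $1/(t+2)$ | $5t$ | $Z_j$ |

Here the $Z_j$ are independent, take values in $\{0,4t,8t\}$, and have mean $4t$ and variance $5t^2+t$. This is possible because $5t^2+t\le16t^2$. The counts sum to at most $8tT\le k$. We give the price $2^j$ to $n_j$ items for each $j$, give the price 0 to the rest, and permute the items uniformly.

For all $j\ne l$, whether or not one of them equals $i$,
$$\mathbb En_j=\frac{6t}{t+2},\qquad\mathbb En_j^2=\frac{25t^2+t}{t+2},\qquad\mathbb En_jn_l=\frac{20t^2}{t+2}.$$
These moments determine the joint distribution of any two prices. So all $T$ local distributions have the same pairwise marginals, and the indicator functions in the $L^2$ space of any one of them serve as SDP vectors.

In the first row, buyer $i$ pays his entire budget. The SDP loss is thus at most $2/(t+2)<\varepsilon$, and Corollary 2.4 applies. □

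## A Proof of Lemma 4.3

*Proof of Lemma 4.3.* We associate with every unit vector a probability measure on the circle $\mathbb R/\mathbb Z$, which rotates with the vector and is usually concentrated on a very short arc.

Pick $I$ uniformly from $\{1,\dots,J\}$. Let $\ell=J^{-I}$, $r=J^{-3}$, and $n_j=J^j$ for $0\le j\le I$. For $Z=(Z_0,\dots,Z_I)\in\mathbb C^{I+1}$, define the grids
$$\Gamma_j=\{x\in\mathbb R/\mathbb Z:\ n_jx\equiv\arg(Z_j)/(2\pi)\pmod1\}.$$
The grid $\Gamma_j$ has spacing $1/n_j$. Let $\tau_0$ be the only point of $\Gamma_0$, let $\tau_j$ be the point of $\Gamma_j$ closest to $\tau_{j-1}$, and put $\tau(Z)=\tau_I$. Ties and zero coordinates will have probability zero. Multiplying every $Z_j$ by $\exp(2\pi\mathrm in_j\eta)$ adds $\eta$ to $\tau(Z)$.

Pick independent standard complex Gaussian vectors $g_j$, and set $Z_j(z)=\langle z^{\otimes n_j},g_j\rangle$. Let
$$\tilde Z_j=\sqrt{1-r^2}\,Z_j(z)+r\xi_j,$$
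where the $\xi_j$ are independent standard complex Gaussians. Let $V$ be independent and uniform on $[0,\ell]$. Given $I$ and the $g_j$, let $\rho_z$ be the distribution of $\tau(\tilde Z)+V$ on the circle, and define
$$F(z)=\int_{[0,1)}x\,d\rho_z(x).$$

To evaluate $F$ on finitely many vectors, we sample the $Z_j(z)$ from their covariances $\langle z,z'\rangle^{n_j}$, and estimate the integral by sampling $\xi$ and $V$. No tensor power has to be written down. For the parameters of Section 4.2 this takes polynomial time.

*Stability of $\tau$.* Fix $I$, and let $\mathcal E$ be the event that $\tau(\tilde Z)$ and $\tau(Z)$ are more than $\ell$ apart. We claim that $\Pr[\mathcal E]\lesssim1/J$.

Let $\gamma_j\in[-1/2,1/2]$ be the angle from $Z_j$ to $\tilde Z_j$, divided by $2\pi$. Since $|\gamma_j|\lesssim r|\xi_j|/|Z_j|$, we have $\mathbb E|\gamma_j|\lesssim r$. By rotation invariance, the arguments of the $Z_j$ are independent and uniform even after conditioning on all the $\gamma_j$.

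The noise shifts $\Gamma_j$ by $\gamma_j/n_j$. Suppose that, for every $j\ge1$, the point $\tau_{j-1}(Z)$ is farther than $(J|\gamma_{j-1}|+|\gamma_j|)/n_j$ from all midpoints between neighboring points of $\Gamma_j$. Then induction gives $\tau_j(\tilde Z)=\tau_j(Z)+\gamma_j/n_j$, and $\mathcal E$ does not occur. The supposition fails at a given $j$ with probability at most $2\mathbb E[J|\gamma_{j-1}|+|\gamma_j|]\lesssim Jr$. Hence $\Pr[\mathcal E]\lesssim J^2r=1/J$.

*Part (a).* Multiplying $z$ by $\exp(2\pi\mathrm i\eta)$ rotates $\rho_z$ by $\eta$. Therefore
$$\Delta=\int_{[0,1)}\lfloor x+\eta\rfloor\,d\rho_z(x)\ge0.$$
The average of $\rho_z$ is the uniform measure for each $I$, so $\mathbb E[\Delta\mid I]=\eta$. For the tail bound we may assume $\eta<1$. Then $\Delta=\rho_z(A)$ for the arc $A=[1-\eta,1)$. There are three ranges of $\ell$.

If $\eta\le\ell/J$, then the uniform shift $V$ ensures that $\Delta\le\eta/\ell\le1/J$.

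The inequalities $\ell/J<\eta<\ell$ hold for at most one value of $I$. By Markov's inequality, this value contributes at most $(1/J)\cdot J\eta=\eta$ to $\Pr[\Delta>1/J]$.

If $\ell\le\eta$, then $\tau(Z)$ is within $2\ell$ of $A$ with probability at most $5\eta$. When it is not,
$$\Delta=\Pr[\tau(\tilde Z)+V\in A\text{ and }\mathcal E\mid Z].$$
Multiplying both $Z_j$ and $\xi_j$ by $\exp(2\pi\mathrm in_js)$, for all $j$, preserves their distribution and the event $\mathcal E$, and adds $s$ to $\tau(\tilde Z)$. So the conditional probability above has expectation $\eta\Pr[\mathcal E]$. By Markov's inequality,
$$\Pr[\Delta>1/J\mid I]\le5\eta+J\eta\Pr[\mathcal E]\lesssim\eta.$$

*Part (b).* Fix $I$. Let $\varphi(Z)$ be the average over $V$ of the representative of $\tau(Z)+V$ in $[0,1)$. Let $\operatorname{Inf}_j$ be half the expected squared change of $\varphi$ when $Z_j$ is resampled.

For $j\ge1$, resampling $Z_j$ does not change $\tau_{j-1}$, and $\tau$ is always within $\sum_{l\ge j}1/(2n_l)\le1/n_j$ of $\tau_{j-1}$. So $\tau+V$ moves by at most $2/n_j$ on the circle. Its representative moves by the same amount unless $\tau+V$ is within $2/n_j$ of 0, which has probability at most $4/n_j$. Thus $\operatorname{Inf}_j\lesssim1/n_j$. This also holds for $j=0$, since $n_0=1$.

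Expand $\varphi=\sum_{a,b}\varphi_{a,b}$ in complex Hermite polynomials, where $\varphi_{a,b}$ has degree $a_j$ in $Z_j$ and $b_j$ in $\bar Z_j$. Write $d_j=a_j+b_j$. We use three standard facts about this orthogonal expansion.

- We have $\operatorname{Inf}_j=\sum_{a,b:\,d_j>0}\|\varphi_{a,b}\|^2$.
- Averaging over $\xi$ multiplies $\varphi_{a,b}$ by $(1-r^2)^{\sum_jd_j/2}$.
- With $w=\langle z,z'\rangle$, the values of $\varphi_{a,b}$ at $Z(z)$ and $Z(z')$ have correlation $\prod_jw^{n_ja_j}\bar w^{n_jb_j}$, and distinct terms are uncorrelated.

The last product is within $|1-w|\sum_jn_jd_j$ of 1. Using $d(1-r^2)^d\le r^{-2}$, we conclude that
$$\mathbb E(F(z)-F(z'))^2\le2|1-w|\sum_{a,b}\|\varphi_{a,b}\|^2\sum_jn_jd_j(1-r^2)^{d_j}\le\frac{2|1-w|}{r^2}\sum_{j=0}^In_j\operatorname{Inf}_j\lesssim J^7|1-w|.$$
□
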